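\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\IG}{IG}

\title{\textbf{Attribution without Linearity:\\[4pt]
A Forced Canonical Form and a Zero--Two Law for Equivariance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
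Representation theorems for feature attribution usually assume either
that the method is linear in the model or that it treats all features
symmetrically. This work assumes neither. It studies the methods that
are \emph{complete} and \emph{monotone} in Young's sense: larger marginal
contributions never earn less credit.
(T1)~On finitely many features, every such method is close to a fixed
random-order value. The error for a feature is controlled by its
interaction with its single strongest partner, whatever the number of
features.
(T2)~On a continuum of features, such as an image before segmentation,
the error vanishes. On smooth models the method is exactly linear, and it
is a mixture of path-integrated gradients.
(T3)~One weakly mixing symmetry then forces Integrated Gradients.
(T4)~On uniform limits of ReLU networks with a common Lipschitz constant,
the failure of equivariance of every such method obeys a spectral lower
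bound.
(T5)~No such method, linear or not, commutes with both unit shears of a
periodic image. For some shear and some $1$-Lipschitz model, the
equivariance error is arbitrarily close to $2$, the largest possible
value. The heat map then reverses sign on nearly the whole image.
(T6)~For every group of affine symmetries of the image, the best
achievable error is $0$ if the group is amenable and $2$ otherwise.
\end{abstract}

\tableofcontents

\section{Introduction}

Coalition methods such as SHAP~\cite{lundberg} explain an image model by
switching regions on and off, so their output depends on a segmentation.
Integrated Gradients (IG)~\cite{sundararajan} needs no segmentation, but
it needs derivatives along a prescribed path, and a Lipschitz model may
not have them. It is natural to look for a construction that has the
advantages of both.

GRALIS~\cite{fanale} is a recent proposal of this kind. It combines
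Shapley weights on superpixels with gradient paths, and it is supported
by a Riesz representation of linear attribution functionals. That work
leaves open a canonical form for nonlinear methods and an index space
common to all features. Its estimator also loses exact completeness and
remains tied to a segmentation. Behind these points lie two general
questions.

\begin{quote}
\emph{What can a complete attribution method look like if it need not be
linear?}

\emph{Can any such method explain all Lipschitz image models without a
preferred segmentation or coordinate system?}
\end{quote}

This paper answers both for monotone methods. For the first, dropping
linearity gives almost no freedom, and on smooth continuum models it
gives none. The answer to the second is no. A method with no preferred
coordinates must commute with area-preserving relabellings of the image,
and two shears already make this impossible.

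\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Linearity as a conclusion.} Theorem~\ref{t1} bounds the
nonlinearity of every complete monotone rule, with no symmetry
assumption. Theorem~\ref{t2} derives an exact canonical form with one
probability measure shared by all features. Theorem~\ref{t3} obtains IG
from a single symmetry.
\item \textbf{An impossibility theorem for nonlinear methods.}
Theorems~\ref{t4} and~\ref{t5} show that completeness, monotonicity and
shear equivariance are incompatible, with the optimal quantitative
bound. The method may use values, gradients or any other information
about the model, at any computational cost.
\item \textbf{The exact boundary.} Theorem~\ref{t6} determines which
groups of affine image symmetries an attribution method can respect.
\end{enumerate}

\paragraph{Paper organization.}
Section~\ref{sec:bg} discusses earlier work. Section~\ref{sec:frame}
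gives the definitions and the six theorems. Section~\ref{sec:sum}
examines the role of each axiom, and Section~\ref{sec:conc} concludes.
Appendix~\ref{app} contains the full proof of Theorem~\ref{t4}.

\section{Background and Related Work}\label{sec:bg}

\subsection{Characterizations and the Existing Gap}

\paragraph{With linearity.}
Weber~\cite{weber} characterized the random-order values of finite games.
Friedman~\cite{friedman} obtained mixtures of paths in cost sharing, and
Haimanko~\cite{haimanko} did so for partially symmetric values of smooth
non-atomic games. Lundstrom and coauthors~\cite{lhr,lr} developed the
corresponding results for attribution. All of these assume linearity or
additivity, as does the representation in~\cite{fanale}.

\paragraph{With symmetry.}
Young~\cite{young,young2} replaced linearity by monotonicity in
characterizations of the Shapley value and of Aumann--Shapley prices.
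Monderer and Neyman~\cite{mn} treated smooth non-atomic games by
multilinear approximation, a device also used in Theorem~\ref{t2}.
These arguments rely on full symmetry.

\paragraph{With neither.}
The closest antecedent of Theorem~\ref{t1} is Khmelnitskaya's
work~\cite{khm} on deriving additivity and the random-order form from
marginalism and efficiency. Under the axioms used here, exact linearity
fails for every finite number $n\ge2$ of features
(Remark~\ref{rem:sharp}). An error term is therefore necessary.

\subsection{Positioning Relative to Results on a Continuum}

Attribution on a continuum has been used for functional
data~\cite{delicado} and neural operators~\cite{stiller}. Its foundation
is the theory of Aumann and Shapley~\cite{as}, who constructed a value on
smooth games and showed that none exists on all games of bounded
variation. Mertens~\cite{mertens} and Neyman~\cite{neyman} constructed
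symmetric values on large classes of nonsmooth games. Neyman's class
includes the Lipschitz functions of finitely many non-atomic measures.
Values invariant under restricted groups were studied by
Ruckle~\cite{ruckle} and by Monderer and Ruckle~\cite{mr}. The existence
half of Theorem~\ref{t6} is an averaging argument in that tradition.

The closest published obstruction to Theorem~\ref{t4} comes from Banach
space theory. Ferenczi, Kaufmann and Perneck\'a~\cite{fkp} asked when
Lipschitz functions can be projected equivariantly onto linear
functionals. Hamad~\cite{hamad} used a free-group action to show that no
bounded linear projection $\Lip_0(L^1)\to L^\infty$ commutes with all
positive surjective isometries. Theorem~\ref{t4} concerns nonlinear maps
defined only on weak$^*$-continuous functions, and it gives sharp error
bounds. Its operator inequality is the one underlying Bekka's amenable
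representations~\cite{bekka}. The Fourier analysis of shears follows the
idea of Margulis's expanders~\cite{margulis}.

\section{The Framework}\label{sec:frame}

\subsection{Definitions and Notation}

\paragraph{Finitely many features.}
A \emph{game} is a function $v:2^{[n]}\to\R$ with $v(\emptyset)=0$,
where $n\ge2$. For $i\notin S$ write
$\partial_iv(S)=v(S\cup\{i\})-v(S)$. Let $e_T(S)=\one\{T\subseteq S\}$.
Every game has a M\"obius expansion $v=\sum_{T\ne\emptyset}c_Te_T$. It
has \emph{order at most $d$} if $c_T=0$ for $|T|>d$. Put
\[
 \Delta_i(v)=\max_{j\ne i}\ \sum_{T\supseteq\{i,j\}}|c_T| .
\]

\begin{definition}[Finite rule]
A \emph{finite rule} is any map $\psi$ from games to $\R^n$, with
$\psi(0)=0$, that is
\begin{itemize}
\item \emph{complete}: $\sum_i\psi_i(v)=v([n])$;
\item \emph{monotone}: $\psi_i(v)\ge\psi_i(v')$ whenever
$\partial_iv\ge\partial_iv'$ pointwise.
\end{itemize}
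\end{definition}

A \emph{random-order value} gives each feature its expected marginal
contribution when the features arrive in a random order with a fixed
law. Weber's theorem~\cite{weber} states that every complete rule of the
form $\psi_i(v)=\sum_Sm_i(S)\partial_iv(S)$, with probability vectors
$m_i$, is a random-order value.

\paragraph{A continuum of features.}
Let $(X,\mu)$ be a standard non-atomic probability space. The main
example is the periodic image domain $\T^2=\R^2/\Z^2$. The set of
\emph{masks} is $K=\{z\in L^\infty(X):0\le z\le1\}$, which is compact
and metrizable in the weak$^*$ topology. A predictor $f$, an input $I$
and a baseline $I'$ define the function $F(z)=f(I'+z(I-I'))$ on $K$.

\begin{definition}[Models]
The class $\M$ consists of the weak$^*$-continuous functions $F:K\to\R$
that have a finite Lipschitz constant $\Lip F$ for the $L^1$ norm. The
subclass $\Sm$ of \emph{smooth models} consists of the functions
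$F(z)=f(\langle a_1,z\rangle,\dots,\langle a_k,z\rangle)$ with
$f\in C^1(\R^k)$ and $a_j\in L^\infty$. Their gradient is
$\nabla F=\sum_j(\partial_jf)\,a_j$.
\end{definition}

All partitions below are finite and have cells of positive measure. We
write $z_A$ for the average of $z$ on $A$, $E_P$ for conditional
expectation on a partition $P$, and $\ell_A(z)=\int_Az$.

\begin{remark}[$\M$ consists of limits of ReLU networks]
A function lies in $\M$ and has $\Lip F\le L$ exactly when it is a
uniform limit of $L$-Lipschitz ReLU networks that each read finitely
many cell averages. One direction is immediate. For the other, take
increasing partitions $P_k$ that generate the $\sigma$-algebra. Since
$|\langle a,E_{P_k}z-z\rangle|\le\|E_{P_k}a-a\|_1$, uniform continuity on
$K$ gives $F\circ E_{P_k}\to F$ uniformly. In turn, $F\circ E_{P_k}$ is
approximated by the ReLU network
$\min_j\{F(z^j)+L\|E_{P_k}z-z^j\|_1\}$, where $(z^j)$ is a fine finite
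net of $P_k$-measurable masks.
\end{remark}

A model $F$ is \emph{nondecreasing in $A$} if $F(z+y)\ge F(z)$ whenever
$z,z+y\in K$ and $y\ge0$ is supported in $A$.

\begin{definition}[Rule]
A \emph{rule} is any map $\phi:\M\to L^1(X)$, with $\phi(0)=0$, that is
\begin{itemize}
\item \emph{complete}: $\int_X\phi(F)=F(1)-F(0)$;
\item \emph{monotone}: $\int_A\phi(F)\ge\int_A\phi(G)$ whenever $F-G$ is
nondecreasing in $A$.
\end{itemize}
\end{definition}

Applying monotonicity to subsets of $A$ gives $\phi(F)\ge\phi(G)$ a.e.\
on $A$. No linearity, homogeneity or continuity is assumed.

\begin{lemma}\label{lem:basic}
Every rule satisfies $\phi(F+c\ell_X)=\phi(F)+c$ and
$\|\phi(F)-\phi(G)\|_\infty\le\Lip(F-G)$.
\end{lemma}
\begin{proof}
By monotonicity in both directions, $\int_B\phi(F)$ is unchanged when we
add a model that does not depend on $z|_B$. Hence
\[
\int_B\phi(F+c\ell_X)=\int_B\phi(F+c\ell_B)=\int_B\phi(F)+c\mu(B),
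\]
where the second equality uses completeness and the same observation for
$X\setminus B$. If $L=\Lip(F-G)$, then $G+L\ell_X-F$ is nondecreasing in
$X$. Thus $\phi(F)\le\phi(G)+L$, and likewise with $F$ and $G$ exchanged.
\end{proof}

\begin{definition}[Equivariance defect]
A \emph{symmetry} is an invertible measure-preserving map $g$ of $X$. It
acts on models by $(gF)(z)=F(z\circ g)$. The \emph{defect} of $\phi$ at
$g$ is
\[
 \delta_\phi(g)=\sup\bigl\{\|\phi(gF)\circ g-\phi(F)\|_1:
 F\in\M,\ \Lip F\le1\bigr\}.
\]
The rule is \emph{$g$-equivariant} if $\phi(gF)\circ g=\phi(F)$ for all
$F$.
\end{definition}

By Lemma~\ref{lem:basic}, $0\le\delta_\phi(g)\le2$.

\paragraph{From the continuum to finite games.}
A game $v$ on the cells of a partition $P$ has a multilinear
extension~\cite{owen} and a Lov\'asz extension~\cite{lovasz}:
\[
 \widetilde v(z)=\sum_Tc_T\prod_{A\in T}z_A,\qquad
 \widehat v(z)=\int_0^1v(\{A:z_A>s\})\,ds .
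\]
Both lie in $\M$ and are linear in $v$. Both vanish at $0$, equal $v(P)$
at $1$, and are nondecreasing in $A$ if $\partial_Av\ge0$. Fix one of
them and call it $\mathrm{ext}\,v$. For every rule $\phi$ and every
$H\in\M$,
\begin{equation}\label{eq:induced}
 \psi^H_A(v)=\int_A\bigl[\phi(H+\mathrm{ext}\,v)-\phi(H)\bigr]
\end{equation}
is then a finite rule. Lemma~\ref{lem:basic} gives
$|\psi^H_A(v)-\psi^0_A(v)|\le2\Lip H$ for all $v$.

\subsection{Theorem 1: Monotone Rules Are Nearly Linear}

\begin{theorem}[Near-linearity without symmetry]\label{t1}
For every finite rule $\psi$ there is a random-order value $\bar\psi$
such that, for every $d\ge1$, every game $w$ of order at most $d$ and
every feature $i$,
\[
 |\psi_i(w)-\bar\psi_i(w)|\le2(d-1)\,\Delta_i(w).
\]
The inequality remains true, with the same $\bar\psi$, when $\psi$ is
replaced by any finite rule $\psi'$ with
$\sup_v\|\psi'(v)-\psi(v)\|<\infty$.
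\end{theorem}

\begin{proof}
\emph{Step 1: smoothing.}
By monotonicity, $\psi_i(v)$ is a nondecreasing function of the vector
$\partial_iv$, and this vector can be prescribed arbitrarily. Adding
$ce_{\{i\}}$ to $v$ leaves the other attributions unchanged, so it adds
$c$ to $\psi_i$. It follows that
$|\psi_i(v)-\psi_i(v')|\le\|\partial_i(v-v')\|_\infty$.

Convolve $\psi$ and $\psi'$ with a smooth even probability density
supported in a ball of radius $\theta$ in the space of games. This
preserves completeness, monotonicity, the properties just derived, and
the bounded distance between the two maps. Until the end of Step~4,
$\psi$ and $\psi'$ denote the smoothed maps. Fix $i$. At every game $u$,
\[
 D\psi_i(u)\,w=\sum_{S\not\ni i}m^u(S)\,\partial_iw(S)
\]
for a unique probability vector $m^u$. Define $m'^{\,u}$ from $\psi'$ in
the same way, and write $m[E]=\sum_{S\supseteq E}m(S)$.

\emph{Step 2: disjoint interactions share one unit of mass.}
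Let $E_1,\dots,E_k$ be disjoint nonempty subsets of $[n]\setminus\{i\}$,
and let $f_j=e_{E_j\cup\{i\}}$. Take $j\ne l$. Every feature $i'\ne i$
is absent from $f_j$ or from $f_l$, so the mixed derivative of
$\psi_{i'}$ in these two directions vanishes. The sum of all components
of $\psi$ is linear. Hence the mixed derivative of $\psi_i$ vanishes too.
For every $u$, every $t$ and every $J\subseteq[k]$ we therefore have
\[
 \psi_i\Bigl(u+t\sum_{j\in J}f_j\Bigr)-\psi_i(u)
 =\sum_{j\in J}\bigl[\psi_i(u+tf_j)-\psi_i(u)\bigr].
\]
Differentiate in $u$ and put $\nu_j=m^{u+tf_j}-m^u$. This shows that
$m^u+\sum_{j\in J}\nu_j$ is a probability vector for every $J$. Given
$S$, choose $J=\{j:\nu_j(S)<0\}$ to obtain $\sum_j\nu_j^-(S)\le m^u(S)$.
Each $\nu_j$ has total mass zero, so
\begin{equation}\label{eq:budget}
 \sum_j\bigl|m^{u+tf_j}[E_j]-m^u[E_j]\bigr|
 \le\sum_j\sum_S\nu_j^-(S)\le1 .
\end{equation}

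\emph{Step 3: comparing two base games.}
We have $m^{u+tf_j}[E_j]=\frac{d}{dt}\psi_i(u+tf_j)$. Averaging
\eqref{eq:budget} over $t\in[0,t_0]$ gives
\[
 \sum_j\Bigl|\frac{\psi_i(u+t_0f_j)-\psi_i(u)}{t_0}-m^u[E_j]\Bigr|\le1 .
\]
The same holds for $\psi'$ at any game $u'$. Both maps are Lipschitz and
they are at bounded distance, so their difference quotients differ by
$O(1/t_0)$. Letting $t_0\to\infty$, with $u=0$, yields
\begin{equation}\label{eq:matching}
 \sum_j x_{E_j}\le2,\qquad\text{where }
 x_E=\bigl|m'^{\,u'}[E]-m^0[E]\bigr| .
\end{equation}

\emph{Step 4: summing the interactions.}
Let $w=\sum_T c_Te_T$. Go through the nonempty sets
$E\subseteq[n]\setminus\{i\}$ with $|E|\le d-1$ in decreasing order of
$x_E$. Keep a set if it is disjoint from those already kept. Every $E$
then meets a kept set $E_j$ with $x_{E_j}\ge x_E$. The sets meeting a
given $E_j$ have total weight
$\sum|c_{E\cup\{i\}}|\le(d-1)\Delta_i(w)$. By \eqref{eq:matching},
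\[
 |D\psi'_i(u')w-D\psi_i(0)w|
 \le\sum_{E\ne\emptyset}|c_{E\cup\{i\}}|\,x_E\le2(d-1)\Delta_i(w).
\]
Integrate this along $u'=sw$ for $0\le s\le1$. Now let $\theta\to0$
along a sequence for which the vectors $m^0$ converge for all $i$. This
sequence depends only on $\psi$. The limit $\bar\psi$ of $D\psi(0)$ is
complete, so it is a random-order value by Weber's theorem. The smoothed
maps converge to the original ones, and the claim follows.
\end{proof}

\begin{remark}[Reading the bound]\label{rem:sharp}
Suppose $d$ is fixed and the interactions of feature $i$ are spread
evenly over the other features. Then the error is an $O(1/n)$ fraction
of the total absolute interaction of $i$. The error term cannot be
removed. The formulas
\[
 \psi_1=\max\{\partial_1v(\emptyset),\partial_1v(\{2\})\},\quad
 \psi_2=\min\{\partial_2v(\emptyset),\partial_2v(\{1\})\},\quad
 \psi_i=\partial_iv([i-1])\ \ (i\ge3)
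\]
define a finite rule with $\psi_1(e_{\{1,2\}})=1$ and
$\psi_1(-e_{\{1,2\}})=0$. Every linear rule differs from it by at least
$1/2$ on one of these two games, and both have $\Delta_1=1$.
\end{remark}

\subsection{Theorem 2: Canonical Form without Linearity}

A \emph{monotone path} is a nondecreasing map $\gamma:[0,1]\to K$ with
$\int\gamma_t=t$. Such paths are $1$-Lipschitz in $L^1$. They form a
compact metrizable space $\mathcal Q$ under pointwise weak$^*$
convergence. For $F\in\Sm$, define the Riemann--Stieltjes integral
\[
 \IG^\gamma_B(F)=\int_0^1\bigl\langle\one_B\nabla F(\gamma_t),\,
 d\gamma_t\bigr\rangle .
\]
It is continuous in $\gamma$. Indeed, it is a finite sum of integrals
$\int\partial_jf\,d\langle a_j\one_B,\gamma_t\rangle$, in which the
integrands and the equi-Lipschitz integrators converge uniformly. The
path $\gamma_t\equiv t$ gives ordinary IG.

\begin{theorem}[Canonical form]\label{t2}
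For every rule $\phi$ there is a probability measure $\nu$ on
$\mathcal Q$ such that, for all $F\in\Sm$, $H\in\M$ and measurable
$B\subseteq X$,
\[
 \int_B\bigl[\phi(H+F)-\phi(H)\bigr]
 =\int_{\mathcal Q}\IG^\gamma_B(F)\,d\nu(\gamma).
\]
In particular, $\phi$ is linear on $\Sm$.
\end{theorem}

\begin{proof}
Both sides are continuous in $F$ for the seminorm
$\sup_z\|\nabla F(z)\|_\infty$, and neither changes when a constant is
added to $F$. We may therefore assume that $f$ is a polynomial of degree
$d$ with no constant term and that the $a_j$ are simple functions.

For each partition $P$, apply Theorem~\ref{t1} to the rule $\psi^0$ of
\eqref{eq:induced}, using the multilinear extension. This gives a random
order of the cells. Filling the cells uniformly, one at a time in that
order, gives a random monotone path. Let $\nu_P$ be its law. Order the
partitions by refinement, and let $\nu$ be a cluster point of the net
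$(\nu_P)$. This choice does not involve $F$, $H$ or $B$.

Suppose $B$ and all $a_j$ are $P$-measurable, and let
$\theta=\max_{A\in P}\mu(A)$. Then
\[
 F(z)=\sum_{k=1}^d\ \sum_{A_1,\dots,A_k\in P}
 c_{A_1\dots A_k}\prod_{l=1}^k\mu(A_l)z_{A_l},
\]
with coefficients bounded independently of $P$. Delete the tuples that
contain a repeated cell. This changes the gradient by $O(\theta)$,
uniformly. What remains is $\widetilde w$ for a game $w$ of order at most
$d$ with $\Delta_A(w)=O(\theta\mu(A))$.

Along a path that fills one cell at a time, $\IG_A^\gamma(\widetilde w)$
is the marginal contribution of $A$. Apply Theorem~\ref{t1} with
$\psi'=\psi^H$ and sum over the cells in $B$. This gives
\[
 \int_B\bigl[\phi(H+F)-\phi(H)\bigr]
 =\int\IG^\gamma_B(F)\,d\nu_P(\gamma)+O(\theta).
\]
Since $\mu$ is non-atomic, $\theta\to0$ along the net. Passing to the
cluster point proves the identity.
\end{proof}

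With $H=0$ the proof evaluates $\phi$ only on $\Sm$. The representation
thus also holds for rules that are defined only on smooth models.

\subsection{Theorem 3: One Symmetry Forces Integrated Gradients}

A symmetry $g$ is \emph{weakly mixing} if
$\frac1n\sum_{k<n}\langle a,z\circ g^k\rangle^2\to0$ for all
$a,z\in L^2$ with $\int a=0$. A standard example on $\T^2$ is the matrix
$\bigl(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\bigr)$.

\begin{theorem}[Rigidity]\label{t3}
If a rule is equivariant under one weakly mixing symmetry, then
$\phi(F)=\int_0^1\nabla F(t\one_X)\,dt$ for every $F\in\Sm$.
\end{theorem}

\begin{proof}
Take $\nu$ from Theorem~\ref{t2} and put
$\omega(F)=\iint F(\gamma_t)\,dt\,d\nu$. The product rule gives
$\IG_A^\gamma(\ell_AF)=\int F(\gamma_t)\,d\ell_A(\gamma_t)+O(\mu(A)^2)$.
Hence
\[
 \omega(F)=\lim\sum_{A\in P}\int_A\phi(\ell_AF)
\]
as the largest cell measure tends to zero. Since
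$g(\ell_AF)=\ell_{gA}\cdot gF$, equivariance gives
$\omega(gF)=\omega(F)$.

Apply this to $F(z)=\langle a,z\rangle^2$, where $a$ is bounded and has
mean zero. Averaging over the powers of $g$ and using dominated
convergence gives $\omega(F)=0$. Let $a$ range over a countable
$L^1$-dense family. It follows that $\gamma_t$ is a constant function for
almost every $(\gamma,t)$. By continuity in $t$, the measure $\nu$ is
concentrated on the path $\gamma_t\equiv t$.
\end{proof}

\subsection{Theorem 4: A Spectral Bound on the Equivariance Defect}

Let $L^2_0$ be the space of real mean-zero functions in $L^2(X)$, and let
$V_g\xi=\xi\circ g$.

\begin{theorem}[Defect inequality]\label{t4}
Let $\phi$ be any rule. Let $g_1,\dots,g_p$ be symmetries, and let
$T_1,\dots,T_p$ be self-adjoint operators on $L^2_0$ of norm at most $1$.
Then
\[
 \sum_{s=1}^p\delta_\phi(g_s)\ \ge\
 \inf_{\|\xi\|_2=1}\ \sum_{s=1}^p
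 \bigl\langle(T_s-V_{g_s}^*T_sV_{g_s})\xi,\xi\bigr\rangle .
\]
\end{theorem}

\begin{proof}[Proof idea]
The operators give bounded statistics $\beta_s(z)$ of the shape of
$z-\int z$. Their total change under the symmetries is at least the
right-hand side, up to a small error. They are made weak$^*$-continuous,
away from masks with constant cell averages, by reading $z$ at higher
resolution as it approaches a constant.

We then build models whose slope is approximately $\pm\beta_s$, with a
random sign on each cell. A nonlinear rule could try to adapt to these
signs and concentrate on the masks where the approximation fails.
Theorem~\ref{t1} prevents this. Completeness then makes the average
response of the rule nearly additive in the slope, and the inequality
follows. The full proof is in Appendix~\ref{app}.
\end{proof}

\subsection{Theorem 5: No Rule Commutes with Shears}

A \emph{shear} of $\T^2$ is a unipotent matrix in $\mathrm{SL}_2(\Z)$.
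The unit shears are $\sigma_1(x_1,x_2)=(x_1+x_2,x_2)$ and
$\sigma_2(x_1,x_2)=(x_1,x_1+x_2)$.

\begin{theorem}[Impossibility]\label{t5}
Every rule on $\T^2$, linear or not, satisfies
\[
 \delta_\phi(\sigma_1)+\delta_\phi(\sigma_2)\ge1
 \qquad\text{and}\qquad
 \sup_{g\ \mathrm{a\ shear}}\delta_\phi(g)=2 .
\]
\end{theorem}

\begin{proof}
An even function $f:\Z^2\setminus\{0\}\to[-1,1]$ defines a Fourier
multiplier $T$, which is a self-adjoint contraction on $L^2_0$. For a
matrix $g$, the operator $T-V_g^*TV_g$ is the multiplier
$f(k)-f(g^{\top}k)$.

The map $\sigma_1^\top$ adds $1$ to $r=k_2/k_1$. Let $f_1$ equal $1$ for
$r<0$, $0$ for $0\le r<1$ and $-1$ for $r\ge1$. Put $f_1=0$ if $k_1=0$.
Then
\[
 f_1(k)-f_1(\sigma_1^\top k)=\one\{-1\le r<1\}.
\]
Likewise, $\sigma_2^\top$ adds $1$ to $r'=k_1/k_2$. Let $f_2$ equal $1$
for $r'\le0$, $0$ for $0<r'\le1$ and $-1$ for $r'>1$. Put $f_2=0$ if
$k_2=0$. Then
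\[
 f_2(k)-f_2(\sigma_2^\top k)=\one\{-1<r'\le1\}.
\]
The two indicators sum to $1$ at every $k\ne0$. Theorem~\ref{t4} gives
the first claim.

For the second, choose $p$ rational directions in the projective line,
with disjoint open neighbourhoods $I_1,\dots,I_p$. Take a nontrivial
shear whose transpose fixes the $s$th direction. A sufficiently high
power $g_s$ of it has a transpose that maps the complement of $I_s$ into
$I_s$. Let $f_s=-1$ on $I_s$ and $f_s=1$ elsewhere. Then
$f_s(k)-f_s(g_s^\top k)$ equals $2$ outside $I_s$ and is at least $-2$
inside. Hence $\sum_s\delta_\phi(g_s)\ge2p-4$. Let $p\to\infty$.
\end{proof}

The heat maps of $1$-Lipschitz models take values in $[-1,1]$. Two such
maps at $L^1$ distance close to $2$ have nearly maximal magnitude and
opposite signs outside a set of small measure.

\begin{corollary}[Young's axioms for non-atomic games]
Consider the games $v_F(S)=F(\one_S)-F(0)$, $F\in\M$, on the Borel
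subsets of $\T^2$. No map $\Phi$ from these games to finitely additive
set functions is efficient, commutes with $\sigma_1$ and $\sigma_2$, and
satisfies Young's condition: $\Phi v(A)\ge\Phi v'(A)$ whenever
$(v-v')(S\cup E)\ge(v-v')(S)$ for all $S$ and all $E\subseteq A$.
\end{corollary}
\begin{proof}
The proof of Lemma~\ref{lem:basic} uses only finite additivity. It shows
that $|\Phi v_F(B)-\Phi0(B)|\le\mu(B)\Lip F$. The densities of
$\Phi v_F-\Phi0$ would form a rule equivariant under both unit shears,
contrary to Theorem~\ref{t5}.
\end{proof}

\subsection{Theorem 6: A Zero--Two Law}

A group is \emph{amenable} if its bounded real functions admit a
translation-invariant mean. Groups are regarded as discrete. For a group
$\Gamma$ of symmetries, put
$\delta(\Gamma)=\inf_\phi\sup_{g\in\Gamma}\delta_\phi(g)$, where the
infimum is over all rules.

\begin{theorem}[Zero--two law]\label{t6}\leavevmode
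\begin{enumerate}
\item[(a)] Every amenable group of symmetries admits an equivariant
linear rule.
\item[(b)] Let $\Gamma$ be any subgroup of the affine group
$\T^2\rtimes\mathrm{GL}_2(\Z)$ of the torus. Then $\delta(\Gamma)=0$ if
$\Gamma$ is amenable, and $\delta(\Gamma)=2$ otherwise.
\item[(c)] The same alternative holds for every countably infinite group
$\Gamma$ acting by shifts on $X=\{-1,1\}^\Gamma$ with the uniform product
measure.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence.}
Identify $(X,\mu)$ with $[0,1]$ and set
$\phi^0(F)(t)=\frac{d}{dt}F(\one_{[0,t]})$. This map is linear and
complete. If $F$ is nondecreasing in $A$, then
$F+(\Lip F)\ell_{X\setminus A}$ is nondecreasing in $X$, so
$\phi^0(F)\ge0$ on $A$. Thus $\phi^0$ is a rule.

Apply a right-invariant mean on $\Gamma$ to the function
$g\mapsto\int_{gB}\phi^0(gF)$. The result is additive in $B$ and bounded
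by $\mu(B)\Lip F$, so it has a density $\phi(F)$. Linearity, completeness
and monotonicity survive the averaging. Right invariance gives
equivariance. This proves (a).

\emph{A tensor form of Theorem~\ref{t4}.}
The infimum in Theorem~\ref{t4} equals the infimum of
$\sum_s\operatorname{tr}[T_s(\varrho-V_{g_s}\varrho V_{g_s}^*)]$ over
positive operators $\varrho$ of trace one. This expression is bilinear
in $(T_s)_s$ and $\varrho$, and the tuples $(T_s)_s$ form a weak$^*$
compact convex set. The minimax theorem~\cite{sion} therefore gives
\[
 \sum_s\delta_\phi(g_s)\ge\inf_\varrho\sum_s
 \|\varrho-V_{g_s}\varrho V_{g_s}^*\|_{\mathrm{tr}} .
\]
The Powers--St{\o}rmer inequality~\cite{ps} states that
$\|\varrho-\varrho'\|_{\mathrm{tr}}\ge
\|\varrho^{1/2}-\varrho'^{1/2}\|_{\mathrm{HS}}^2$. Identifying
Hilbert--Schmidt operators with $L^2_0\otimes L^2_0$, we obtain
\begin{equation}\label{eq:tensor}
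 \frac1p\sum_s\delta_\phi(g_s)\ge
 2-2\Bigl\|\frac1p\sum_sV_{g_s}\otimes V_{g_s}\Bigr\| .
\end{equation}

\emph{The non-amenable case.}
Pass to a finitely generated non-amenable subgroup, and complexify. In
(b), the operators $V_g\otimes V_g$ permute pairs of nontrivial
characters, up to phases. The stabilizer of a pair is solvable, since its
transposed linear parts fix a nonzero vector. In (c), they permute pairs
of nonconstant Walsh functions, with finite stabilizers.

Deleting the phases cannot decrease the norm in \eqref{eq:tensor}. A
permutation representation with amenable stabilizers is weakly contained
in the regular representation~\cite[Appendices F and G]{bhv}. So the norm
is at most that of the same average on $\ell^2(\Gamma)$. By Kesten's
theorem~\cite{kesten}, the average over a finite symmetric generating set
of a non-amenable group has norm $\kappa<1$ on $\ell^2(\Gamma)$. Let
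$(g_s)$ list all words of length $k$ in these generators. Then
\eqref{eq:tensor} gives $\sup_g\delta_\phi(g)\ge2-2\kappa^k$. Let
$k\to\infty$.
\end{proof}

For example, all translations, flips and quarter turns can be respected
at once. So can all translations together with any single matrix in
$\mathrm{GL}_2(\Z)$. In particular, rules satisfying the hypothesis of
Theorem~\ref{t3} exist.

\section{Summary and Axiomatic Comparison}\label{sec:sum}

Table~\ref{tab} collects the consequences of completeness and
monotonicity.

\begin{table}[ht]
\centering\small
\caption{Complete monotone attribution. No row assumes linearity.}
\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Models} & \textbf{Symmetry required} & \textbf{Conclusion} &
\textbf{Source}\\
\midrule
Finite games & all permutations & Shapley value & \cite{young}\\
Finite games & none & near a random-order value & T1\\
Smooth, $\Sm$ & none & mixture of paths & T2\\
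Smooth, $\Sm$ & one weakly mixing map & Integrated Gradients & T3\\
Lipschitz, $\M$ & amenable group & a rule exists & T6\\
Lipschitz, $\M$ & two unit shears & no rule; defect $\ge1/2$ & T5\\
Lipschitz, $\M$ & non-amenable affine group & no rule; defect $2$ & T6\\
\bottomrule
\end{tabular}
\end{table}

Each axiom is needed for Theorem~\ref{t5}. The zero map is monotone and
equivariant. The constant heat map $F(1)-F(0)$ is complete and
equivariant.

It also matters that monotonicity compares two models. For fixed $F$,
the outputs of all linear rules form a nonempty convex subset of $L^2$.
Select the point of least norm in its closure. This selection is complete
and commutes with every symmetry. It is also nonnegative on $A$ whenever
$F$ is nondecreasing in $A$. By Theorem~\ref{t5}, it must sometimes lower
the credit of a region none of whose marginal contributions has
decreased.

\section{Conclusions}\label{sec:conc}

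Completeness and monotonicity determine the form of an attribution
method on smooth continuum models. The method is a mixture of paths,
whether or not it was designed to be linear. On limits of ReLU networks,
the same two axioms force the method to prefer some coordinates over
others. No combination of coalitions and gradients, multi-scale average
or nonlinear normalization removes this preference while keeping both
axioms.

\paragraph{Limitations and future work.}
The theorems do not cover incomplete methods, such as GradCAM or the
GRALIS estimator itself. The models behind Theorem~\ref{t5} use
unboundedly many resolutions. Some such feature is unavoidable, because
symmetric values exist for models that read finitely many
measurements~\cite{neyman}. The constant $2$ is optimal, but the constant
$1$ for the unit shears is not claimed to be. Theorem~\ref{t6} does not
classify arbitrary measure-preserving actions of non-amenable groups.

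\appendix
\section{Deferred Proof of Theorem~\ref{t4}}\label{app}

Fix the rule $\phi$, the symmetries $g_s$ and the operators $T_s$. Let
$c$ be any number smaller than the infimum in Theorem~\ref{t4}. We prove
that $\sum_s\delta_\phi(g_s)\ge c$.

\subsection{From Operators to Lipschitz Statistics}

Let $\Sigma=\{h\in L^1:\int h=0,\ \|h\|_1=1\}$.

\begin{lemma}\label{lem:b}
There are $\lambda<\infty$ and $\lambda$-Lipschitz functions
$b_s:\Sigma\to[-1,1]$ such that
$\sum_s[b_s(h)-b_s(h\circ g_s)]\ge c$ for all $h\in\Sigma$.
\end{lemma}
\begin{proof}
Use the Mazur map $u(h)=\operatorname{sign}(h)|h|^{1/2}$. It satisfies
$\|u(h)-u(h')\|_2^2\le2\|h-h'\|_1$. The positive and negative parts of
$u(h)$ both have squared norm $1/2$. Hence $|\int u|\le2^{-1/2}$ and
$\|u-\int u\|_2^2\ge1/2$. The map
\[
 \xi(h)=\frac{u-\int u}{\|u-\int u\|_2}
\]
is therefore uniformly continuous, and it commutes with symmetries. The
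functions $q_s(h)=\langle T_s\xi(h),\xi(h)\rangle$ take values in
$[-1,1]$. They satisfy the required inequality with a constant larger
than $c$. Put $b_s(h)=\inf_{h'}\{q_s(h')+\lambda\|h-h'\|_1\}$. These
functions are $\lambda$-Lipschitz, take values in $[-1,1]$, and converge
uniformly to $q_s$ as $\lambda\to\infty$.
\end{proof}

\subsection{Making the Statistics Weakly Continuous}

For a partition $P$, put $r_P(z)=\|E_Pz-\int z\|_1$. Call a function
$\beta:K\to[-M,M]$ \emph{$(P,M)$-regular} if it is weak$^*$-continuous on
$\{r_P>0\}$ and
\begin{equation}\label{eq:reg}
 r_P(z')\,|\beta(z)-\beta(z')|\le M\|z-z'\|_1
 \qquad\text{for all }z,z'\in K.
\end{equation}
Since $r_P(z\circ g)=r_{gP}(z)$, the function $z\mapsto\beta(z\circ g)$
is then $(gP,M)$-regular.

Set $\lambda'=2+2\lambda$ and $M_0=8\lambda'$. It is essential that $M_0$
does not depend on $P$ or $\eta$ in the next lemma.

\begin{lemma}\label{lem:beta}
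For every partition $P$ and every $\eta>0$ there are functions
$\beta_s:K\to[-1,1]$ such that $\beta_s$ and
$\beta'_s(z):=\beta_s(z\circ g_s)$ are $(P,M_0)$-regular, and
\[
 \sum_s\bigl[\beta_s(z)-\beta'_s(z)\bigr]\ge c-\eta
 \qquad\text{whenever }r_P(z)>0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: construction.}
Let $\mathcal G$ consist of the identity and all $g_s^{\pm1}$. Put
$P_0=P$, and let $P_{n+1}$ be the common refinement of the partitions
$gP_n$, $g\in\mathcal G$. For $n\ge1$, each $gP_n$ refines $P_{n-1}$ and
is refined by $P_{n+1}$. Write $E_n=E_{P_n}$ and $h=z-\int z$.

Let $\chi(r)=\min\{1,(2r-1)_+\}$. For mean-zero $y\in L^1$ define
\[
 B_0(y)=\chi(\|y\|_1),\qquad
 B_s(y)=\chi(\|y\|_1)\,b_s(y/\|y\|_1),\qquad B_s(0)=0 .
\]
These functions vanish when $\|y\|_1\le1/2$. For $r\ge r'$ we have
$\chi(r)-\chi(r')\le2(r-r')/r$. Also, the normalizations of two nonzero
vectors differ by at most twice their distance divided by the larger
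norm. Hence, for $0\le s\le p$,
\begin{equation}\label{eq:B}
 |B_s(y)-B_s(y')|\le
 \frac{\lambda'\,\|y-y'\|_1}{\max\{\|y\|_1,\|y'\|_1\}} .
\end{equation}
In particular, each $B_s$ is $2\lambda'$-Lipschitz.

For a parameter $\kappa\ge1$, put $L(\tau)=\lceil\kappa/\tau^2\rceil$ and
\[
 \Psi_s(z)=\int_0^1\frac1{L(\tau)}\sum_{n=1}^{L(\tau)}
 B_s(E_nh/\tau)\,d\tau,\qquad \rho=\Psi_0 .
\]
These functions are weak$^*$-continuous by dominated convergence, and
$|\Psi_s|\le\rho$. The norms $\|E_nh\|_1$ are nondecreasing in $n$ and at
most $1$, so $\rho(z)\ge\|E_1h\|_1$. Since $gP_1$ refines $P$,
\begin{equation}\label{eq:rho}
 \rho(z\circ g)\ge r_P(z)\qquad(g\in\mathcal G).
\end{equation}
Define $\beta_s=\Psi_s/\rho$ where $\rho>0$, and $\beta_s=0$ elsewhere.

\emph{Step 2: regularity.}
The average over $n$ is the integral over $\theta\in(0,1]$ of the term
with index $n(\tau)=\lceil\theta L(\tau)\rceil$. Fix $\theta$, $z$ and
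$z'$, and let
\[
 r(\tau)=\max\{\|E_{n(\tau)}h\|_1,\|E_{n(\tau)}h'\|_1\}.
\]
This function is nonincreasing in $\tau$. The set
$\{\tau:r(\tau)>\tau/2\}$ is therefore empty or an interval with
endpoints $0$ and $\tau_*$, and on it $r\ge\tau_*/2$. Both integrands
vanish outside this set. By \eqref{eq:B},
\[
 |\Psi_s(z)-\Psi_s(z')|\le2\lambda'\|h-h'\|_1\le4\lambda'\|z-z'\|_1 .
\]
Now use the identity
\[
 \rho(z')\bigl[\beta_s(z)-\beta_s(z')\bigr]
 =\beta_s(z)\bigl[\rho(z')-\rho(z)\bigr]+\Psi_s(z)-\Psi_s(z').
\]
Its right-hand side is at most $M_0\|z-z'\|_1$ in absolute value.
Together with \eqref{eq:rho}, this proves that $\beta_s$ and $\beta_s'$
are $(P,M_0)$-regular.

\emph{Step 3: approximate commutation.}
Fix $g\in\mathcal G$. Define $\Psi_s^g$ like $\Psi_s$, with
$(E_nh)\circ g$ in place of $E_nh$. Then $\Psi_0^g=\rho$, and
Lemma~\ref{lem:b} gives
\begin{equation}\label{eq:ideal}
 \sum_{s=1}^p\bigl[\Psi_s-\Psi_s^{g_s}\bigr]\ge c\rho .
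\end{equation}
We have $E_n(h\circ g)=(E_{gP_n}h)\circ g$ and
\[
 E_{gP_n}h-E_nh=(E_{gP_n}-E_n)(E_{n+1}h-E_{n-1}h).
\]
A difference of two orthogonal projections has norm at most $1$. By
orthogonality of martingale differences,
\[
 \sum_{n\ge1}\|E_n(h\circ g)-(E_nh)\circ g\|_1^2\le2\|h\|_2^2\le1 .
\]
By Cauchy--Schwarz, the $\tau$-integrands of $\Psi_s(z\circ g)$ and
$\Psi_s^g(z)$ differ by at most
$2\lambda'/(\tau\sqrt{L(\tau)})\le2\lambda'/\sqrt\kappa$.

Both integrands vanish unless $\|E_{L(\tau)+1}h\|_1>\tau/2$. Suppose this
inequality holds, and let $\tau'\le\tau/2$. Then $L(\tau')\ge2L(\tau)$.
So at least half of the indices $n\le L(\tau')$ exceed $L(\tau)$, and for
these $B_0(E_nh/\tau')=1$. It follows that $\rho(z)\ge\tau/4$. Thus only
$\tau\le4\rho(z)$ contributes, and for $0\le s\le p$,
\[
 |\Psi_s(z\circ g)-\Psi_s^g(z)|\le\frac{M_0}{\sqrt\kappa}\,\rho(z).
\]
Using this once for $s$ and once for $0$, we get
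\[
 |\beta_s'(z)\rho(z)-\Psi_s^{g_s}(z)|\le\frac{2M_0}{\sqrt\kappa}\,\rho(z).
\]
Choose $\kappa$ with $2pM_0/\sqrt\kappa\le\eta$. Substituting in
\eqref{eq:ideal} and dividing by $\rho(z)\ge r_P(z)>0$ completes the
proof.
\end{proof}

\subsection{The Response of a Rule to a Prescribed Slope}

Let $\beta:K\to\R$ be bounded. A model $H$ has \emph{slope at most
$\beta$ on $D$} if
\[
 \frac{d}{dt}H(z+ty)\le\|y\|_1\,\beta(z+ty)
 \qquad\text{for a.e. }t\in[0,1],
\]
whenever $z,z+y\in K$ and $y\ge0$ is supported in $D$. \emph{Slope at
least $\beta$} is defined by the reverse inequality.

Let $\Lambda_\beta$ be the essential supremum, over all such pairs
$(H,D)$ with slope at most $\beta$, of the functions that equal $\phi(H)$
on $D$ and $-\infty$ elsewhere. If $H'$ has slope at least $\beta$ on
$D'$, then $H'-H$ is nondecreasing in $D\cap D'$. Consequently,
\begin{equation}\label{eq:sandwich}
 \phi(H^-)\le\Lambda_\beta\le\phi(H^+)\qquad\text{a.e. on }D,
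\end{equation}
whenever $H^-$ has slope at most $\beta$ and $H^+$ has slope at least
$\beta$ on $D$. Taking multiples of $\ell_X$ shows that $\Lambda_\beta$
is bounded.

We next build models with approximately prescribed slopes. Fix $q\ge2$,
$0<\eta\le1/4$, and a partition $P$ into $N\ge72q/\eta^5$ cells of equal
measure. Let $\alpha_1,\dots,\alpha_q$ be $(P,M)$-regular functions with
$\sum_j\alpha_j=0$. Give the cells independent uniform colours
$\varepsilon_A\in[q]$. For a set $S$ of cells, put $t(S)=|S|/N$ and
\[
 Y_j(S)=\frac1N\sum_{A\in S}\Bigl(\one\{\varepsilon_A=j\}-\frac1q\Bigr).
\]
Let $v_j(S)$ be $Y_j(S)$ clipped to the interval with endpoints
$\pm\eta\min\{t(S),1-t(S)\}$. Define
\begin{equation}\label{eq:G}
 G=\sum_{j=1}^q\alpha_j\,\widehat v_j .
\end{equation}

\begin{lemma}\label{lem:key}
The function $G$ lies in $\M$, satisfies $G(0)=G(1)=0$, and
\begin{equation}\label{eq:key}
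 \E\sum_{A\in P}\int_A
 \bigl|\phi(G)-\Lambda_{\alpha_{\varepsilon_A}}\bigr|\le22\,qM\eta .
\end{equation}
If $q=2$, then $\Lip G\le\sup|\alpha_1|+2M\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: $G$ is a model.}
The game $v_j$ is the median of three games whose increments are at most
$1/N$ in absolute value. So $|\partial_Av_j|\le1/N$ and
$\Lip\widehat v_j\le1$. Split the integral defining $\widehat v_j$ at
$s=\int z$. Use $|v_j|\le\eta(1-t)$ below this point and
$|v_j|\le\eta t$ above it. This gives
\[
 |\widehat v_j(z)|\le\eta\,r_P(z).
\]
Hence $G$ is weak$^*$-continuous, including at the points where $r_P=0$,
and it vanishes on constant masks. By \eqref{eq:reg},
\begin{equation}\label{eq:product}
 \Bigl|G(z')-G(z)-\sum_j\alpha_j(z)
 \bigl[\widehat v_j(z')-\widehat v_j(z)\bigr]\Bigr|
 \le qM\eta\,\|z-z'\|_1 .
\end{equation}
Thus $G$ is Lipschitz. If $q=2$, then $|\partial_Av_j|\le1/(2N)$, and
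\eqref{eq:product} gives the stated constant.

\emph{Step 2: the slope of $G$.}
Fix a cell $A$. Call a set $S\not\ni A$ \emph{good} if
$\eta\le t(S)\le1-2\eta$ and $|Y_j(S)|\le\eta^2/2$ for all $j$. Since
$1/N\le\eta^2/2$, no clipping occurs at a good $S$ or at $S\cup\{A\}$.
For good $S$ we therefore have
\[
 \sum_j\alpha_j\,N\partial_Av_j(S)=\alpha_{\varepsilon_A}.
\]
For every $S$, the two sides differ by at most $C:=2qM$.

Define two penalty games:
\begin{align*}
 R(S)&=\frac1N\sum_{k=0}^{|S|-1}
 \bigl(\eta+\one\{k/N\notin[\eta,1-2\eta]\}\bigr),\\
 w_A(S)&=\frac{4}{\eta^4N}\,\one\{A\in S\}\sum_jY_j(S\setminus\{A\})^2 .
\end{align*}
Then $R(P)\le5\eta$ and
$N\partial_A(R+w_A)(S)\ge\eta+\one\{S\text{ is not good}\}$.

Consider a segment $z+ty$ with $y\ge0$ supported in $A$. For any game
$v$ and all but finitely many $t$,
\[
 \frac{d}{dt}\widehat v(z+ty)=N\|y\|_1\,\partial_Av(S_t),
\]
where $S_t$ is the set of cells on which $z+ty$ has a larger average than
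on $A$. Together with \eqref{eq:product}, this shows that the models
\[
 H_A^\pm=G\pm C\,(\widehat R+\widehat w_A)
\]
have slope at least, respectively at most, $\alpha_{\varepsilon_A}$ on
$A$. By \eqref{eq:sandwich} and monotonicity, both
$\Lambda_{\alpha_{\varepsilon_A}}$ and $\phi(G)$ lie between
$\phi(H_A^-)$ and $\phi(H_A^+)$ on $A$. It remains to bound
\[
 W=\sum_A\int_A\bigl[\phi(H_A^+)-\phi(H_A^-)\bigr].
\]

\emph{Step 3: the rule cannot adapt to the colours.}
Use \eqref{eq:induced} with the Lov\'asz extension. Let $\bar\psi$ be
the random-order value that Theorem~\ref{t1} associates with $\psi^0$.
It depends on $\phi$ and $P$, but not on the colours. Put
$H^\pm=G\pm C\widehat R$. By completeness,
\[
 W=2CR(P)+\sum_A\bigl[\psi_A^{H^+}(Cw_A)-\psi_A^{H^-}(-Cw_A)\bigr].
\]
The game $w_A$ has order at most $3$. In the multilinear expansion of
$Y_j^2$, the coefficients involving a given cell have absolute sum at
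most $2/N$. Hence $\Delta_A(w_A)\le8q/(\eta^4N^2)$. The rules
$\psi^{H^\pm}$ are at bounded distance from $\psi^0$, so
Theorem~\ref{t1} gives
\[
 W\le10C\eta+2C\sum_A
 \Bigl[\bar\psi_A(w_A)+\frac{32q}{\eta^4N^2}\Bigr].
\]
For each fixed $S$, independence of the colours gives
$\E\sum_jY_j(S)^2\le1/N$. Thus $\E\,\bar\psi_A(w_A)\le4/(\eta^4N^2)$,
and
\[
 \E W\le10C\eta+\frac{72\,Cq}{\eta^4N}\le11C\eta .\qedhere
\]
\end{proof}

Write $I(\alpha)=\int_X\Lambda_\alpha$. Completeness gives
$\int\phi(G)=0$, and each colour has probability $1/q$. So \eqref{eq:key}
implies
\begin{equation}\label{eq:additive}
 \Bigl|\sum_{j=1}^qI(\alpha_j)\Bigr|\le22\,q^2M\eta .
\end{equation}

\subsection{Conclusion of the Proof}

Let $0<\eta<1/(4M_0)$, and take a partition $P$ into
$N\ge72(2p+1)/\eta^5$ cells of equal measure. Take $\beta_s$ and
$\beta'_s$ from Lemma~\ref{lem:beta}, and multiply them all by
$1-2M_0\eta$. They remain $(P,M_0)$-regular. The constants implied by
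$O(\eta)$ below depend only on $p$, $M_0$ and $c$. Put
\[
 \zeta=\sum_s(\beta_s-\beta'_s),\qquad
 c'=(1-2M_0\eta)(c-\eta),\qquad
 J(\alpha)=\tfrac12\bigl[I(\alpha)-I(-\alpha)\bigr].
\]

\emph{A lower bound from completeness.}
We have $\zeta\ge c'$ wherever $r_P>0$. On a nontrivial segment that
increases the mask within one cell, $r_P$ vanishes at most once. So
$c'\ell_X$ has slope at most $\zeta$ on each cell, and $-c'\ell_X$ has
slope at least $-\zeta$. By \eqref{eq:sandwich} and
Lemma~\ref{lem:basic}, $I(\zeta)\ge c'$ and $I(-\zeta)\le-c'$. Hence
$J(\zeta)\ge c'$.

The $2p+1$ functions
$\beta_1,\dots,\beta_p,-\beta'_1,\dots,-\beta'_p,-\zeta$ are
$(P,2pM_0)$-regular and sum to zero. Apply \eqref{eq:additive} to this
list and to its negative, and subtract. This gives
\begin{equation}\label{eq:lower}
 \sum_s\bigl[J(\beta_s)-J(\beta'_s)\bigr]\ge c-O(\eta).
\end{equation}

\emph{An upper bound from the defect.}
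Fix $s$. Let $F$ be the random model \eqref{eq:G} built from $P$ and the
pair $(\beta_s,-\beta_s)$. Since $|\beta_s|\le1-2M_0\eta$,
Lemma~\ref{lem:key} gives $\Lip F\le1$. Let $e(x)=1$ on the cells of the
first colour and $e(x)=-1$ on the others.

The model $g_sF$ is exactly the model \eqref{eq:G} built from the
partition $g_sP$ and the pair $(\beta'_s,-\beta'_s)$, where the cell
$g_sA$ has the colour of $A$. The function $\beta_s'$ is
$(g_sP,M_0)$-regular. Two applications of \eqref{eq:key} therefore give
\[
 \E\int e\,\phi(F)=J(\beta_s)+O(\eta),\qquad
 \E\int e\cdot\bigl(\phi(g_sF)\circ g_s\bigr)=J(\beta'_s)+O(\eta).
\]
For every colouring, the two integrals differ by at most
$\delta_\phi(g_s)$. Hence
\[
 J(\beta_s)-J(\beta'_s)\le\delta_\phi(g_s)+O(\eta).
\]
Sum over $s$, compare with \eqref{eq:lower}, and let $\eta\to0$. We
obtain $\sum_s\delta_\phi(g_s)\ge c$, which proves
Theorem~\ref{t4}.\qed

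\end{document}
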